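# The Minimax Price of Positive Semidefiniteness in Correlation Matrix Estimation, with Application to Neighborhood Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimates of a latent Gaussian correlation matrix from tied, binary, noisy or incomplete data are often indefinite, and are routinely replaced by positive semidefinite matrices. Zhao, Roeder and Liu showed that such a replacement costs only a constant factor in the elementwise maximum norm. We prove that its cost for a single entry or quadratic form is unbounded, and is paid by every positive semidefinite estimator, whatever its running time.

On a fixed spectral neighborhood of the identity, an indefinite estimator recovers any given bilinear form at the rate $n^{-1/2}$, in every dimension $d$. For positive semidefinite estimators in high dimensions, the minimax rate along $s$-sparse directions is $\min\{1,\sqrt{s\log d/n}\}$. Their consistency along all directions has a sharp threshold at $d/n=(1-\sqrt{1-\kappa})^2$, where $\kappa$ is the fraction of latent variance that an observation retains. As an application, a lasso convexified by any elementwise accurate replacement of the covariates' correlation matrix needs order $s^2\log d$ samples to select a neighborhood that can be found from order $s\log d$. No hardness assumption is used.

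## 1 Introduction

Many high dimensional methods start from the correlation matrix $\Sigma^*$ of a Gaussian vector $Z\in\mathbb R^d$ that is observed indirectly. In the nonparanormal model the coordinates are seen through monotone transformations (Liu et al., 2009). They may also be discretized (Fan et al., 2017), perturbed or missing (Loh and Wainwright, 2012). The usual estimator corrects the bias of each pairwise statistic separately. The result is often indefinite, which makes programs such as neighborhood pursuit nonconvex.

Repairs for indefinite correlation matrices have a long history (Rousseeuw and Molenberghs, 1993). Zhao, Roeder and Liu (2014) gave one with a high dimensional guarantee: projection onto the positive semidefinite (PSD) cone in the elementwise maximum norm at most doubles the error in that norm. The same step is used by Fan et al. (2017) and in the convex conditioned lasso of Datta and Zou (2017).

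There are signs that something is lost nevertheless. The selection guarantees of Zhao et al. (2014) and Datta and Zou (2017) need $n\gtrsim s^2\log d$ for $s$ neighbors, against $s\log d$ for Gaussian data (Wainwright, 2009). The simulations of Fan et al. (2019) suggest that the projection shrinks off-diagonal entries. For continuous margins, Zhao (2026) shows that normal scores, which are PSD by construction, attain the Gaussian estimation rates. This leaves open whether a loss can be avoided for the other kinds of data.

The projection argument controls errors that are uniform over a family of directions. The Gaussian sample covariance matrix has a further property: for each *fixed* pair $u,v$ it estimates $u^T\Sigma^*v$ at the rate $n^{-1/2}$, however large $d$ is. This governs the variance of a given portfolio and the gradient of the lasso loss at the truth. We show that this property is incompatible with positive semidefiniteness in high dimensions as soon as the observations lose any information about $Z$.

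- **Rates.** The unconstrained pointwise minimax rate is $n^{-1/2}$ (Theorem 4.1). For PSD estimators and $s$-sparse directions it is $\min\{1,\sqrt{s\log d/n}\}$ (Theorem 4.2).
- **Threshold.** Every pointwise consistent estimator has a spectrum at least as spread out as a dilated Marchenko–Pastur law. This gives the exact ratio $d/n$ beyond which it must be indefinite (Theorem 4.4).
- **Selection.** The order $s^2\log d$ is necessary for every elementwise accurate PSD replacement computed from the covariates (Theorem 4.5).

The first two lower bounds cover maximum likelihood estimators, posterior means, and sample covariance matrices of singly or multiply imputed data, since all of these are PSD.

The closest impossibility results that we know concern exact unbiasedness under a sign constraint (LaMotte, 1973; Jacob and Thiery, 2015). Here bias is allowed, and consistency itself fails. Chen et al. (2026) find a gap between $s$ and $s^2$ for clean designs when the signal may depend on the design. Our signal is fixed in advance, and the gap comes from the PSD constraint. Our proofs borrow the contiguity of weak spikes (Onatski et al., 2013), the reduction of a channel to its score (Lesieur et al., 2015), and the device of splitting independent noise off a well-conditioned Gaussian vector (Barber and Kolar, 2018).

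We set up the model in §2 and describe the estimators and the source of the loss in §3. The theorems are stated in §4, and their scope is discussed in §5. The appendices contain all proofs.

## 2 Background

For a matrix $A$, we write $\|A\|_2$, $\|A\|_F$, $\|A\|_{\max}$ and $\|A\|_\infty$ for the spectral norm, the Frobenius norm, the largest absolute entry and the largest absolute row sum. Eigenvalues are denoted by $\Lambda_j(A)$ and submatrices by $A_{IJ}$. The entrywise product $A\circ B$ satisfies $\|A\circ B\|_2\le\|A\|_2\|B\|_2$. The identity matrix is $\mathbf I$. Constants $c,C$ may depend on the observation model and on parameters that are held fixed, but not on $n,d,s$. Bounds are asserted for all sufficiently large $n$.

### 2.1 Latent Gaussian Models

**Definition 2.1.** Let $Z\sim N(0,\Sigma^*)$, where $\Sigma^*$ is a correlation matrix. Let $U_1,\dots,U_d$ be i.i.d. uniform and independent of $Z$. We observe $n$ independent copies $x^1,\dots,x^n$ of the vector $X$ given by
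$$X_j=\Psi(Z_j,U_j),$$
where the *channel* $\Psi$ is a measurable map into a standard Borel space. We write $\nu$ for the law of $X_j$, and set
$$\psi(x)=\mathbb E[Z_j\mid X_j=x],\qquad \kappa=\mathbb E\,\psi(X_j)^2,\qquad \gamma_*=\big(1-\sqrt{1-\kappa}\big)^2 .$$

We have $\kappa\le1$, with equality exactly when $X_j$ determines $Z_j$. If $X_j=f(Z_j)$ with $f$ nondecreasing and nonconstant, then $\kappa>0$, and $\kappa<1$ exactly when ties have positive probability. Three standard examples follow.

| Observation | $\kappa$ | $\gamma_*$ |
|---|---|---|
| $\operatorname{sign}(Z_j)$ | $2/\pi$ | $\approx0.158$ |
| $Z_j$, missing with probability $p$ | $1-p$ | $(1-\sqrt p)^2$ |
| $Z_j+N(0,\sigma^2)$ | $1/(1+\sigma^2)$ | $(1-\sigma/\sqrt{1+\sigma^2})^2$ |

Estimators may be randomized and may know $\Psi$. The lower bounds therefore apply also when the margins are unknown, and in particular to rank-based estimators.

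### 2.2 Pointwise Risk

Let $\mathcal C(\eta)$ be the set of correlation matrices with $\|\Sigma^*-\mathbf I\|_2\le\eta$. Let $\mathbb S_s$ be the set of unit vectors with at most $s$ nonzero entries. Define
$$R(s)=\inf_{S}\ \sup_{\Sigma^*\in\mathcal C(\eta)}\ \sup_{u,v\in\mathbb S_s}\ \mathbb E\,\big|u^T(S-\Sigma^*)v\big|, \tag{2.1}$$
where $S$ ranges over symmetric matrix estimators. Define $R_+(s)$ in the same way, with $S$ restricted to PSD estimators. The supremum over directions is outside the expectation. For small $\eta$, every matrix in $\mathcal C(\eta)$ is far from the boundary of the PSD cone.

## 3 Methodology

### 3.1 A Bias-Corrected Estimator

Suppose $\kappa>0$. Choose a bounded function $\varphi$ with $\mathbb E\varphi(X_1)=0$, $\mathbb E\varphi(X_1)^2=1$ and $\kappa_\varphi=(\mathbb E\varphi(X_1)Z_1)^2>0$. By truncating and standardizing $\psi$, we can make $\kappa_\varphi$ arbitrarily close to $\kappa$.

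Let $\varphi_q$ be the orthonormal Hermite coefficients of $\mathbb E[\varphi(X_1)\mid Z_1=\cdot\,]$. For $j\ne k$, Mehler's formula gives
$$\mathbb E\,\varphi(X_j)\varphi(X_k)=H(\Sigma^*_{jk}),\qquad H(\rho)=\sum_{q\ge1}\varphi_q^2\rho^q,\qquad \sum_q\varphi_q^2\le1 .$$
Since $H'(0)=\kappa_\varphi>0$, the function $H$ has an analytic inverse $\sum_{r\ge1}c_rt^r$ near zero. Here $c_1=1/\kappa_\varphi$ and $|c_r|\le C\varrho^{-r}$ for some $\varrho>0$. Fix $\eta_0\le\min\{1/8,\varrho/4\}$ so small that this series inverts $H$ on $[-\eta_0,\eta_0]$.

For $\Sigma^*\in\mathcal C(\eta)$ with $\eta\le\eta_0$, the matrix $\Gamma=\sum_q\varphi_q^2(\Sigma^*-\mathbf I)^{\circ q}$ satisfies
$$\|\Gamma\|_2\le\eta,\qquad \Sigma^*=\mathbf I+\sum_{r\ge1}c_r\Gamma^{\circ r}. \tag{3.1}$$

Let $\xi^i=(\varphi(x^i_j))_{j\le d}$. For each $r$, form $r$ disjoint groups of $n_r=\lfloor n/r\rfloor$ observations. Let $\widehat\Gamma^{(r,t)}$ be the average of $\xi^i(\xi^i)^T$ over group $t$, with its diagonal set to zero. The estimator is
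$$\widehat S=\mathbf I+\sum_{r\le\lceil\log n\rceil}c_rP_r,\qquad P_r=\widehat\Gamma^{(r,1)}\circ\cdots\circ\widehat\Gamma^{(r,r)}. \tag{3.2}$$
The series plays the role of the sine transformation of Kendall's tau. Splitting the sample makes each of its terms unbiased.

### 3.2 Positive Semidefinite Projection

We apply the projection principle of Zhao et al. (2014) in a sparse norm. Let $\mathcal N$ be a union of $1/4$-nets of the unit spheres of all $s$-dimensional coordinate subspaces, with $|\mathcal N|\le(9d)^s$. Compute (3.2) on each of $K=\lceil C_1s\log d\rceil$ disjoint subsamples of size $\lfloor n/K\rfloor$, where $C_1$ is a large constant. Let $\operatorname{med}(u,v)$ be the median of the $K$ values of $u^T\widehat Sv$. We set
$$\overline S\in\operatorname*{argmin}_{S\in\mathcal C(\eta)}\ \max_{u,v\in\mathcal N}\big|u^TSv-\operatorname{med}(u,v)\big|. \tag{3.3}$$
This estimator serves only to show that our lower bound is attained.

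### 3.3 Attenuation of Weak Correlations

We next explain why no replacement does better. Take a set $\mathcal H$ of $m$ *hubs* and a set $\mathcal L$ of $N=ms$ *leaves*, with $m+N\le d$. Each leaf $j$ independently picks a uniform hub $k_j$ and a uniform sign $\sigma_j$. Given these choices, let
$$Z_j=\sigma_j\rho Z_{k_j}+\sqrt{1-\rho^2}\,\varepsilon_j,\qquad j\in\mathcal L. \tag{3.4}$$
The other coordinates and the $\varepsilon_j$ are independent standard normals. This defines the *forest prior* on $\Sigma^*$. We write $I_k=\{j:k_j=k\}$.

Let $\mathcal D$ be the $\sigma$-field generated by the observations, the latent values of the hubs, and the estimator's random seed. The pairs $(k_j,\sigma_j)$ remain independent given $\mathcal D$. Define the $m\times N$ matrix
$$T_{kj}=\mathbb E\big[\sigma_j1\{k_j=k\}\mid\mathcal D\big].$$

**Lemma 3.1.** *Fix $b>0$ and $\zeta\in(0,b/4]$, and put $D=d^\zeta$. There is $c_0>0$ with the following property. Suppose $d\to\infty$, $\rho\to0$, $m\rho^2\ge d^b$ and $n\rho^2\le c_0\log d$. Then there is an event $\mathcal E\in\mathcal D$ with $\mathbb P(\mathcal E)\to1$ on which $\mathbb P(k_j=k\mid\mathcal D)\le 2D/m$ for all $j,k$. Moreover, for any nonrandom set $J$ of at least $m$ leaves,*
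$$\mathbb E\big[\|T_{\mathcal HJ}\|_2^2\,1_{\mathcal E}\big]\le(\kappa+o(1))\,\rho^2|J|/m .$$

Lemma 3.1 is proved in Appendix E. To see its use, write a PSD estimator as $\widetilde S=\Phi^T\Phi$, and let $Y=\sum_{j\in\mathcal L}\sigma_j\widetilde S_{k_jj}$. Then
$$\mathbb E[Y\mid\mathcal D]=\operatorname{tr}\big(\Phi_{\mathcal H}T\Phi_{\mathcal L}^T\big)\le\|T\|_2\sqrt{\operatorname{tr}\widetilde S_{\mathcal{HH}}\cdot\operatorname{tr}\widetilde S_{\mathcal{LL}}}, \tag{3.5}$$
where $\Phi_{\mathcal H},\Phi_{\mathcal L}$ are blocks of columns of $\Phi$. If the diagonal of $\widetilde S$ is close to one, the right side is on average at most about $\sqrt\kappa\,\rho N$. The true value of the sum is $\rho N$. Thus a PSD estimator must shrink the correlations that it cannot locate, and these biases add up along the leaves of a hub.

## 4 Statistical Theory

We begin with the unconstrained problem.

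**Theorem 4.1.** *Suppose $\kappa>0$, and fix $\eta\in(0,\eta_0]$. For all $d\ge2$ and $1\le s\le d$,*
$$R(s)\asymp n^{-1/2},$$
*and $\widehat S$ attains this rate. If $\kappa=1$, then also $R_+(s)\asymp n^{-1/2}$.*

The proof is in Appendix A. The next theorem, proved in Appendix B, gives the price of the constraint for every lossy channel.

**Theorem 4.2.** *Suppose $0<\kappa<1$, and fix $\eta\in(0,\eta_0]$ and $b>0$. If $(n\min\{s,n\})^{1+b}\le d\le e^{\sqrt n}$, then*
$$R_+(s)\asymp\min\Big\{1,\sqrt{\frac{s\log d}{n}}\Big\}. \tag{4.1}$$

**Remark 4.3.** The upper bound is proved with the supremum over $u,v$ inside the expectation. For a PSD estimator, being accurate in each sparse direction is therefore as hard as being accurate in all of them at once. For $s=1$, no PSD estimator has uniformly $\sqrt n$-consistent entries, and the rate $\sqrt{\log d/n}$ of the maximum norm projection is optimal even for one entry.

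We now locate the dimension at which the loss begins. Call a sequence of symmetric estimators $S$ *pointwise consistent* if, for every $\delta>0$,
$$\sup_{\Sigma^*\in\mathcal C(\eta)}\ \sup_{\|v\|_2=1}\mathbb P\big(|v^T(S-\Sigma^*)v|>\delta\big)\to0 .$$
Let $\mu_\gamma$ be the Marchenko–Pastur law with ratio $\gamma$ and mean one, including its atom at zero when $\gamma>1$.

**Theorem 4.4.** *Suppose $\kappa>0$ and $d/n\to\gamma\in(0,\infty)$, and fix $\eta>0$.*

*(i) If $S$ is pointwise consistent, then under $\Sigma^*=\mathbf I$, for every $q\in\mathbb R$,*
$$\frac1d\sum_{j=1}^d\big(q-\Lambda_j(S)\big)_+\ \ge\ \int\Big(q-1-\frac{y-1}{\kappa}\Big)_+\mu_\gamma(dy)-o_P(1). \tag{4.2}$$

*(ii) If $\kappa<1$ and $\gamma>\gamma_*$, every pointwise consistent estimator has a negative eigenvalue with probability tending to one under $\Sigma^*=\mathbf I$. Hence $\liminf R_+(d)>0$.*

*(iii) If $\gamma<\gamma_*$, then $R_+(d)\asymp n^{-1/2}$, provided $\eta$ is below a positive constant depending on $\gamma$ and $\Psi$.*

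Appendix C gives the proof. By appending independent variables, (ii) extends to $R_+(s)\ge c$ whenever $\gamma n\le s\le d$ for a fixed $\gamma>\gamma_*$. For example, suppose that a quarter of the entries are missing and $d\ge0.26\,n$. Then no imputation method yields a pointwise consistent sample covariance matrix, whereas $\widehat S$ has pointwise error $O(n^{-1/2})$.

Finally, consider the neighborhood of an additional node $Z_0$, observed through the same channel. Let $\beta^*$ be the regression vector of $Z_0$ on $Z$, so that its support is the neighborhood of node $0$ in the latent graph. Let $\omega^*=\Sigma^*\beta^*$ be the vector of correlations with $Z_0$. Given estimates $\widetilde S\succeq0$ and $\widehat\omega$, neighborhood pursuit solves
$$\min_\beta\ \beta^T\widetilde S\beta-2\widehat\omega^T\beta+2\lambda\|\beta\|_1. \tag{4.3}$$
Let $\mathcal P$ be the class of pairs $(\Sigma^*,\beta^*)$ that satisfy two assumptions.

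*Assumption 1.* $\|\Sigma^*-\mathbf I\|_\infty\le\eta$.

*Assumption 2.* $\beta^*$ has at most $2s$ nonzero entries, with magnitudes in $[\tau/\sqrt s,\ 1/(2\sqrt s)]$.

For $\eta\le1/8$, Assumption 1 implies the irrepresentable and curvature conditions of Zhao et al. (2014) at node $0$. Also $\beta^{*T}\Sigma^*\beta^*\le9/16$, so the joint correlation matrix is valid.

**Theorem 4.5.** *Suppose $0<\kappa<1$, and fix $\eta\in(0,\eta_0]$ and $B\ge4$. There are constants $\tau,c,C>0$ such that the following hold for all large $s$ and $s^4\le d\le s^B$.*

*(i) If $n\ge Cs\log d$, a polynomial time procedure based on (3.2) recovers $\operatorname{sign}(\beta^*)$ with probability $1-o(1)$, uniformly over $\mathcal P$.*

*(ii) Let $n\le cs^2\log d$, and let $\widetilde S$ be any PSD estimator computed from the observations of $X_1,\dots,X_d$. For some member of $\mathcal P$, the probability that both of the following hold is at most $(1+\kappa)/2$:*

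- *$\|\widetilde S-\Sigma^*\|_{\max}\le s^{-4/5}$;*
- *for some $\lambda\ge0$ and some $\widehat\omega$ with $\|\widehat\omega-\omega^*\|_\infty\le s^{-4/5}$, problem (4.3) has a minimizer with the signs of $\beta^*$.*

The proof is in Appendix D. Estimators with the usual elementwise error $O_P(\sqrt{\log d/n})$ meet both accuracy requirements once $n\gg s^{8/5}\log d$. From there up to $cs^2\log d$, the convexified program fails with probability bounded away from zero, even with an oracle choice of $\lambda$. This applies in particular to the convex conditioned lasso.

## 5 Discussion and Conclusion

Positive semidefiniteness costs at most a factor of two when the loss is a norm. For pointwise accuracy in high dimensions, it is free when $\kappa=1$. When $\kappa<1$, it can turn a parametric rate into inconsistency. A correlation matrix that is released for later, unspecified analyses should therefore be accompanied by its indefinite version.

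The results have three limits.

1. The upper bounds use a known channel and a small fixed $\eta$. The lower bounds extend automatically to every larger model.
2. For $\gamma_*n<d\le n^{2+o(1)}$, the exact rate at intermediate sparsity remains open.
3. Theorem 4.5 concerns replacements computed without the response column, so it does not cover a single projection of the full $(d+1)\times(d+1)$ matrix. Some such restriction is needed in a statement about all replacements, because a matrix built with the response can encode a solution found by another method.

## A Proof of Theorem 4.1

We need one variance bound.

**Lemma A.1.** *Let $\Sigma^*\in\mathcal C(1/2)$ and $\xi=(\varphi(X_j))_{j\le d}$. If $A$ has zero diagonal, then $\operatorname{Var}(\xi^TA\xi)\le C\|A\|_F^2$.*

*Proof.* We may take $A$ symmetric. Write $Z=G/\sqrt2+Z'$, where $G$ is standard normal and $Z'$ is independent of $G$ with covariance $\Sigma^*-\mathbf I/2\preceq\mathbf I$. Let $f=\mathbb E[\xi\mid Z']$ and $e=\xi-f$.

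Each $f_j$ is a Gaussian convolution of a bounded function, evaluated at $Z'_j$. It is therefore $C$-Lipschitz in $Z'_j$, and it has mean zero. The Gaussian Poincaré inequality gives
$$\mathbb E\|Af\|_2^2\le C\|A\|_F^2,\qquad \operatorname{Var}(f^TAf)\le C\,\mathbb E\|Af\|_2^2 .$$
Given $Z'$, the $e_j$ are independent, centered and bounded. Hence $\mathbb E(f^TAe)^2\le C\,\mathbb E\|Af\|_2^2$ and $\mathbb E(e^TAe)^2\le C\|A\|_F^2$. Expanding $\xi=f+e$ proves the lemma. ∎

*Proof of Theorem 4.1.* Fix unit vectors $u,v$. We have
$$P_r-\Gamma^{\circ r}=\sum_{t=1}^r\widehat\Gamma^{(r,1)}\circ\cdots\circ\widehat\Gamma^{(r,t-1)}\circ\big(\widehat\Gamma^{(r,t)}-\Gamma\big)\circ\Gamma^{\circ(r-t)} ,$$
and the summands are martingale differences. For $r\le\lceil\log n\rceil$, each entry of $\widehat\Gamma^{(r,t)}$ has second moment at most $\eta^2+C/n_r\le4\eta^2$. Apply Lemma A.1 to group $t$, conditionally on the earlier groups. Since $\sum_{j,k}u_j^2v_k^2=1$, this gives
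$$\mathbb E\big(u^T(P_r-\Gamma^{\circ r})v\big)^2\le \frac{Cr}{n_r}(2\eta)^{2(r-1)} .$$
By (3.1) and $\eta\le\varrho/4$,
$$\mathbb E|u^T(\widehat S-\Sigma^*)v|\le\frac C{\sqrt n}\sum_{r\ge1}r\varrho^{-r}(2\eta)^{r-1}+C\sum_{r>\log n}4^{-r}\le\frac C{\sqrt n}.$$

For the lower bound, compare $\mathbf I$ with the matrix whose only nonzero correlation is $\Sigma_{12}=\eta/\sqrt n$. The latent samples have Kullback–Leibler divergence at most $\eta^2$, so Le Cam's two-point bound gives $R(1)\ge c/\sqrt n$.

If $\kappa=1$, then $Z_j=\psi(X_j)$. The latent sample covariance matrix is then a PSD estimator with risk $O(n^{-1/2})$. ∎

## B Proof of Theorem 4.2

*Upper bound.* If $n/K$ is below a large constant, the estimator $\mathbf I$ has risk at most $\eta$, which suffices. Otherwise use (3.3), and put $\delta=C\sqrt{K/n}$. By Theorem 4.1 and Markov's inequality, each subsample estimates $u^T\Sigma^*v$ to within $\delta$ with probability at least $3/4$. By Hoeffding's inequality, all medians are within $\delta$, except with probability $(9d)^{2s}e^{-K/8}\le1/d$.

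Since $\Sigma^*$ is feasible in (3.3), the error of $\overline S$ is then at most $2\delta$ on $\mathcal N\times\mathcal N$, and so at most $4\delta$ on $\mathbb S_s\times\mathbb S_s$. The exceptional event contributes at most $2\eta/d\le1/n$.

*Lower bound.* Since $R_+(s)$ is nondecreasing in $s$, we may assume $s\le n/\log d$. Use the forest prior with $m=\lfloor d/(s+1)\rfloor$ and $\rho^2=c\log d/n$. Then $\rho\to0$ and $m\rho^2\ge d^{b/(1+b)}$. For small $c$, Lemma 3.1 applies with the exponent $b/(1+b)$.

With probability $1-o(1)$, every $|I_k|$ is at most $t=6(s+\log d)$. Because $\log d\le\sqrt n$, we have $\rho^2t\le12c$. On this event, for small $c$,
$$\|\Sigma^*-\mathbf I\|_2\le\rho\sqrt t+\rho^2t\le\eta .$$

Suppose that the lower bound fails. Then along some sequence with $n\to\infty$ there are PSD estimators $\widetilde S$ with risk $R=o(\rho\sqrt s)$. In particular $R\to0$. Divide each $I_k$ into $\lceil|I_k|/s\rceil$ sets of size at most $s$, which makes at most $2m$ sets in total. For each set, apply the risk bound with $u=e_k$ and $v$ the normalized vector of signs on that set. For every forest with $\Sigma^*\in\mathcal C(\eta)$, we obtain
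$$\mathbb E|Y-\rho N|\le2m\sqrt s\,R=o(\rho N).$$
The risk bound also applies to diagonal entries. Therefore, under the prior,
$$\frac{Y}{\rho N}\to1,\qquad \frac{\operatorname{tr}\widetilde S_{\mathcal{HH}}}m\to1,\qquad\frac{\operatorname{tr}\widetilde S_{\mathcal{LL}}}N\to1\qquad\text{in probability.}$$

On $\mathcal E$, conditional independence and $\widetilde S_{kj}^2\le\widetilde S_{kk}\widetilde S_{jj}$ give
$$\operatorname{Var}(Y\mid\mathcal D)\le\frac{2D}m\operatorname{tr}\widetilde S_{\mathcal{HH}}\operatorname{tr}\widetilde S_{\mathcal{LL}}=O_P(DN)=o_P(\rho^2N^2).$$
Thus $\mathbb E[Y\mid\mathcal D]/(\rho N)\to1$ in probability, and (3.5) forces $\|T\|_2\ge(1-o_P(1))\rho\sqrt s$. Lemma 3.1 gives $\mathbb E[\|T\|_2^21_{\mathcal E}]\le(\kappa+o(1))\rho^2s$. Since $\kappa<1$, this is a contradiction. ∎

## C Proof of Theorem 4.4

We use two published results.

**Lemma C.1** (Bai and Silverstein, 2004, Theorem 1.1 and (1.9)). *Let $M\in\mathbb R^{n\times d}$ have i.i.d. entries from a fixed law with mean zero, variance one and finite fourth moment. Let $W=M^TM/n$ and $\gamma_n=d/n\to\gamma$. Then $\|W\|_2\le(1+\sqrt\gamma)^2+o_P(1)$, and*
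$$\operatorname{tr}f(W)-d\int f\,d\mu_{\gamma_n}=O_P(1)$$
*for every $f$ analytic near $[0,(1+\sqrt\gamma)^2]$. If the entries are bounded and $\gamma<1$, then $\mathbb P(\Lambda_{\min}(W)\le(1-\sqrt\gamma)^2-\delta)=o(1/n)$ for every $\delta>0$.*

**Lemma C.2** (Chen, Dafnis and Paouris, 2015, Theorem 1). *If a centered Gaussian vector $Z'$ has covariance $V\preceq2\operatorname{diag}(V)$, then $\mathbb E\prod_jf_j(Z_j')\le\prod_j(\mathbb Ef_j(Z_j')^2)^{1/2}$ for all measurable $f_j\ge0$.*

### C.1 Parts (i) and (ii)

We plant a weak factor and approximate its posterior by a Gaussian law. Consistency along the planted direction then determines the trace of $S$ against every distant resolvent of the score covariance matrix.

Let $\mathbb P_0$ be the law of the sample under $\Sigma^*=\mathbf I$. The estimator's seed is carried along with the sample throughout. Put $M_{ij}=\psi(x^i_j)/\sqrt\kappa$ and $W=M^TM/n$. With $y_0=(2+\sqrt\gamma)^2$, the event $\mathcal B=\{\|W\|_2\le y_0\}$ has $\mathbb P_0(\mathcal B)\to1$.

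**Step 1: Marchenko–Pastur identities.** Fix a large $z\ge2y_0$, and let $t=t_n$ be the smaller root of $z=(1+t)(1+\gamma_n/t)$. Then $t_n$ converges, and for large $z$ we have $\theta:=t/\kappa<\eta/2$. Set
$$\mathcal R(y)=\Big(1+\frac t{\gamma_n}-\frac{ty}{\gamma_n(1+t)}\Big)^{-1}=\frac{\gamma_n(1+t)}{t}\cdot\frac1{z-y}.$$
With $\mu=\mu_{\gamma_n}$,
$$\int\mathcal R\,d\mu=1,\qquad\int y\,\mathcal R\,d\mu=1+t,\qquad\int\log\mathcal R\,d\mu=-\frac{t-\log(1+t)}{\gamma_n}. \tag{C.1}$$
Indeed, $G(z)=\int(z-y)^{-1}d\mu$ is the solution of $\gamma_nzG^2-(z+\gamma_n-1)G+1=0$ that vanishes at infinity. This solution is $t/(\gamma_n(1+t))$, which gives the first identity. The second follows from the first and the definition of $\mathcal R$. The third follows by differentiating in $t$ and using the first two.

**Step 2: A Gaussian surrogate for the posterior.** Let $g\in\mathbb R^n$ and $w\in\mathbb R^d$ be independent standard normal vectors, and define
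$$F=\exp\Big(\sqrt{t/d}\;g^TMw-\frac t2\|g\|_2^2-\frac t{2\gamma_n}\|w\|_2^2+\frac{tn}2\Big).$$
On $\mathcal B$, Gaussian integration gives
$$\mathcal Z:=\mathbb E_{g,w}F=e^{tn/2}(1+t)^{-n/2}\det\mathcal R(W)^{1/2}.$$
By (C.1) and Lemma C.1, $\log\mathcal Z=O_P(1)$.

Define a law $\mathbb Q$ by drawing the sample from $\mathbb P_0(\cdot\mid\mathcal B)$, and then drawing $(g,w)$ with density $F/\mathcal Z$ relative to the standard normal law. Given the sample,
$$w\sim N\big(0,\mathcal R(W)\big),\qquad g\mid w\sim N\Big(\frac{\sqrt{t/d}\,Mw}{1+t},\ \frac{\mathbf I}{1+t}\Big).$$
Thus $(g,w)$ is conditionally centered Gaussian, with covariance of bounded spectral norm.

By (C.1) and Lemma C.1, the conditional means of $\|w\|_2^2$ and $\|g\|_2^2$ are $d+O_P(1)$ and $n+O_P(1)$. The conditional mean of $\sum_jw_j^3$ is zero. By the Poincaré inequality, all three have conditional variance $O(n)$. Let $\mathcal V_K$ be the set of $(g,w)$ with
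$$\big|\|w\|_2^2-d\big|,\ \big|\|g\|_2^2-n\big|,\ \Big|\sum_jw_j^3\Big|\le K\sqrt n,$$
$$\sum_jw_j^4,\ \sum_ig_i^4\le Kn,\qquad\|w\|_\infty,\ \|g\|_\infty\le\log n .$$
By Markov's inequality and Gaussian tail bounds,
$$\lim_{K\to\infty}\liminf_{n\to\infty}\mathbb Q\big(\mathcal V_K\cap\{\mathcal Z\ge1/K\}\big)=1. \tag{C.2}$$

**Step 3: Comparison with a one-factor model.** For $(g,w)\in\mathcal V_K$, put $a=\sqrt{\theta/d}\,w$. Let $\mathbb P_{g,w}$ be the law of the sample when the latent entries are independent, with $Z^i_j\sim N(a_jg_i,1-a_j^2)$. Averaging this law over a standard normal $g$ gives the model of Definition 2.1 with
$$\Sigma_w=\mathbf I+aa^T-\operatorname{diag}(a_j^2)\in\mathcal C(\eta).$$

Let $\lambda_{h,\alpha}$ be the density of $N(h,1-\alpha)$ relative to $N(0,1)$. Define
$$\ell_{h,\alpha}(x)=\mathbb E[\lambda_{h,\alpha}(Z_1)\mid X_1=x],\qquad J(h,\alpha)=\log\int\frac{e^{2h\psi}}{\ell_{h,\alpha}}\,d\nu .$$
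Then $L:=d\mathbb P_{g,w}/d\mathbb P_0=\prod_{i,j}\ell_{a_jg_i,\,a_j^2}(x^i_j)$.

For every $p$ there is a neighborhood of the origin on which $\lambda_{h,\alpha}$, its derivatives up to order four, its reciprocal and $e^{2hZ_1}$ have a common envelope in $L^p$. Jensen's inequality gives $1/\ell\le\mathbb E[1/\lambda\mid X_1]$ and $e^{2h\psi}\le\mathbb E[e^{2hZ_1}\mid X_1]$. Hence $J$ is four times continuously differentiable near the origin.

At the origin, $\ell=1$ and $\partial_h\ell=\psi$, and every derivative of $\ell$ integrates to zero. So $J$ has no linear terms, and its $h^2$ coefficient is $(2-2+1)\kappa$. For some constants $b_1,b_2$,
$$J(h,\alpha)=\kappa h^2+b_1h^3+b_2h\alpha+O(h^4+\alpha^2).$$
On $\mathcal V_K$, both $\sum_ja_j^3$ and $\sum_ja_j^4$ are $O_K(1/n)$, and $\sum_i(1+g_i^4)=O_K(n)$. Therefore
$$\sum_{i,j}J(a_jg_i,a_j^2)=\frac td\|w\|_2^2\|g\|_2^2+O_K(1).$$
Since $\sqrt{t/d}\,g^TMw=\sum_{i,j}a_jg_i\psi(x^i_j)$, it follows that
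$$\log\int\frac{F^2}L\,d\mathbb P_0=\frac td\big(\|w\|_2^2-d\big)\big(\|g\|_2^2-n\big)+O_K(1)=O_K(1).$$
By the Cauchy–Schwarz inequality, every event $\mathcal F$ satisfies
$$\mathbb Q\big(\mathcal F\cap\mathcal V_K\cap\{\mathcal Z\ge1/K\}\big)\le C_K\Big(\mathbb E_{g,w}\big[1_{\mathcal V_K}\mathbb P_{g,w}(\mathcal F)\big]\Big)^{1/2}. \tag{C.3}$$

Take $\mathcal F=\{|v^T(S-\Sigma_w)v|>\delta\}$ with $v=w/\|w\|_2$. This event does not involve $g$. After dropping the restrictions on $g$ and integrating it out, pointwise consistency shows that the right side of (C.3) tends to zero. On $\mathcal V_K$ we have $v^T\Sigma_wv=1+\theta+o(1)$. By (C.2),
$$Q_n:=w^TSw/d-1-\theta\to0\quad\text{in }\mathbb Q\text{-probability.}$$

Given the sample, $Q_n$ is a Gaussian polynomial of degree two, so its fourth moment is at most $81$ times its squared second moment. By the Paley–Zygmund inequality, $Q_n^2$ is at least half its conditional mean with conditional probability at least $1/324$. Hence the conditional mean of $Q_n$ also tends to zero in probability. That is,
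$$\frac1d\operatorname{tr}\big(S\,\mathcal R(W)\big)=1+\frac t\kappa+o_P(1)\quad\text{under }\mathbb P_0 .$$
By (C.1), we conclude that for every large $z$,
$$\frac1d\operatorname{tr}\big((S-q\mathbf I)(z\mathbf I-W)^{-1}\big)\to\int\frac{1+(y-1)/\kappa-q}{z-y}\,\mu_\gamma(dy) \tag{C.4}$$
in $\mathbb P_0$-probability.

**Step 4: The spectrum.** Let $\mathcal I$ be the integral in (4.2), and suppose (4.2) fails. By a diagonal argument, there are $\delta>0$, a subsequence, and one realization in $\mathcal B$ for each $n$ in it, with two properties. The left side of (4.2) is at most $\mathcal I-\delta$, and (C.4) holds deterministically for all large integers $z$.

Let $(y_j,u_j)$ be the eigenpairs of $W$, and let $(S-q\mathbf I)_\pm$ be the positive and negative parts of $S-q\mathbf I$. Define positive measures on $[0,y_0]$ by
$$\pi^\pm_n=\frac1d\sum_ju_j^T(S-q\mathbf I)_\pm u_j\;\delta_{y_j}.$$
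The mass of $\pi_n^-$ is at most $\mathcal I-\delta$. By (C.4) for one value of $z$, the mass of $\pi^+_n$ is bounded as well. Pass to weak limits $\pi^\pm$.

The Stieltjes transforms of $\pi^+-\pi^-$ and of $(1+(y-1)/\kappa-q)\mu_\gamma(dy)$ agree along a sequence tending to infinity. Both transforms are analytic at infinity, so the two compactly supported signed measures have the same moments and are equal. By minimality of the Jordan decomposition, $\pi^-$ has mass at least $\mathcal I$. This contradiction proves (i).

For (ii), take $q=0$. The integral becomes $\kappa^{-1}\int(1-\kappa-y)_+\,d\mu_\gamma$. The support of $\mu_\gamma$ starts at $(1-\sqrt\gamma)_+^2$, so the integral is positive when $\gamma>\gamma_*$. Finally, if $R_+(d)\to0$ along a subsequence, then some PSD estimator would be pointwise consistent along it, which is impossible. ∎

### C.2 Part (iii)

Since $\gamma<\gamma_*$, we can choose $\varphi$ with $(1-\sqrt\gamma)^2>1-\kappa_\varphi$. We show that $\widehat S\succeq0$ with probability $1-O(1/n)$, uniformly over $\mathcal C(\eta)$. The estimator that equals $\widehat S$ on this event and $\mathbf I$ otherwise then has risk $O(n^{-1/2})$, by Theorem 4.1. The constants $C$ below do not depend on $\eta$.

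Write $Z=\sqrt{1-\eta}\,G+Z'$, with $G$ standard normal and independent of $Z'$. The covariance of $Z'$ has diagonal entries $\eta$ and is at most $2\eta\mathbf I$. Let $\xi^0_j=\varphi(\Psi(G_j,U_j))$ and $\Delta=\xi-\xi^0$.

Each $\Delta_j$ is centered and bounded. Its variance tends to zero with $\eta$, by $L^2$ continuity of the Ornstein–Uhlenbeck semigroup. Hence $\mathbb Ee^{h\Delta_j}\le e^{\delta^2h^2}$ for all $h$, where $\delta=\delta(\eta)\to0$ as $\eta\to0$. Apply Lemma C.2 to $f_j=\mathbb E[e^{u_j\Delta_j}\mid Z'_j]$. This gives
$$\mathbb Ee^{u^T\Delta}\le e^{2\delta^2\|u\|_2^2}\quad\text{for all }u\in\mathbb R^d .$$

Let $\Xi$ and $\Xi^0$ be the $n\times d$ matrices whose rows are the copies of $\xi$ and $\xi^0$. A union bound over nets gives $\|\Xi-\Xi^0\|_2\le C\delta\sqrt n$ and $\|\Xi\|_2\le C\sqrt n$, except with exponentially small probability. The entries of $\Xi^0$ are i.i.d. and bounded, so Lemma C.1 applies to it. By Hoeffding's inequality, the diagonal of $\Xi^T\Xi/n$ is uniformly $1+o(1)$. Therefore, with probability $1-O(1/n)$,
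$$\Lambda_{\min}(\mathbf I+c_1P_1)\ge1+\frac{(1-\sqrt\gamma-C\delta)^2-1}{\kappa_\varphi}-o(1). \tag{C.5}$$
For all small $\eta$, the right side exceeds a fixed positive constant.

For the other terms, $\|\widehat\Gamma^{(r,1)}\|_2\le\|\Xi\|_2^2/n_r\le Cr$. Let $A$ be symmetric, have zero diagonal, and be independent of group $t$. Then $A\circ\widehat\Gamma^{(r,t)}$ is an average of the independent matrices $\operatorname{diag}(\xi^i)A\operatorname{diag}(\xi^i)$, which have mean $A\circ\Gamma$ and norm at most $C\|A\|_2$. The matrix Hoeffding inequality (Tropp, 2012) gives, with probability at least $1-n^{-2}$,
$$\|A\circ\widehat\Gamma^{(r,t)}\|_2\le\Big(\eta+C\sqrt{\log n/n_r}\Big)\|A\|_2\le2\eta\|A\|_2 .$$
By induction, $\|P_r\|_2\le Cr(2\eta)^{r-1}$. The terms with $r\ge2$ in (3.2) thus have total norm at most $C\eta$, which is smaller than the bound in (C.5) when $\eta$ is small. ∎

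## D Proof of Theorem 4.5

### D.1 Part (i)

Start from $\beta^0=0$, and put $\delta_r=2^{-r}/\sqrt s$. We maintain the properties
$$\operatorname{supp}\beta^r\subseteq\operatorname{supp}\beta^*,\qquad\|\beta^r-\beta^*\|_\infty\le\delta_r,$$
which imply $\|\beta^r\|_2\le3$. Once $2^{-r}<\tau$, the signs of $\beta^r$ are correct. A constant number of rounds therefore suffices.

In each round, take $\lceil24\log d\rceil$ fresh groups, each of size of order $n/\log d$. On each group, estimate $\Sigma^*\beta^r$ by $\widehat S\beta^r$. Estimate each $\omega^*_j$ by applying (3.2) to the pair $(X_0,X_j)$, which is allowed because $|\omega_j^*|\le1/\sqrt s\le\eta$. Take coordinatewise medians over the groups. By Theorem 4.1 and Hoeffding's inequality, we obtain an estimate of
$$\omega^*-(\Sigma^*-\mathbf I)\beta^r=\beta^*+(\Sigma^*-\mathbf I)(\beta^*-\beta^r)$$
with $\ell_\infty$ error $O(\sqrt{\log d/n})\le\delta_r/8$, with probability $1-O(d^{-2})$.

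Since $\eta\le1/8$, this estimate is within $\delta_r/4$ of $\beta^*$. Let $\beta^{r+1}$ be obtained from it by setting to zero all entries of magnitude at most $\delta_r/4$. Then $\beta^{r+1}$ has both properties. ∎

### D.2 Part (ii)

Put $\epsilon=s^{-4/5}$ and $\alpha=\eta/4$. Use the forest prior with $\rho=\alpha/s$ and $m=\lfloor d/(s+1)\rfloor$. For small $c$, Lemma 3.1 applies with $b=1/5$ and $\zeta=1/(100B)$. In particular $D\le s^{1/100}$.

Split the leaves into two fixed halves $\mathcal L_0$ and $\mathcal L_1$. Draw a hub $k$ uniformly and independently of everything else, and let $I=I_k$. For $h\in\{0,1\}$, let $\sigma^h\in\mathbb R^I$ equal $\sigma_j$ on $I\cap\mathcal L_h$ and zero elsewhere. Put $\sigma=\sigma^0+\sigma^1$, and let $\beta^*$ be supported on $I$ with
$$\beta^*_I=\big(\tau\sigma^0+\tfrac12\sigma^1\big)/\sqrt s .$$
With probability $1-o(1)$, every hub has at most $2s$ leaves and $|I\cap\mathcal L_h|=(\frac12+o(1))s$. In that case $(\Sigma^*,\beta^*)\in\mathcal P$. It therefore suffices to bound the probability of success under this prior by a constant smaller than $(1+\kappa)/2$.

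Success implies the event $\mathcal A=\{\|\widetilde S-\mathbf I\|_{\max}\le2\epsilon\}$, which belongs to $\mathcal D$. All bounds below are taken on $\mathcal E\cap\mathcal A$, and none depends on $\lambda$ or $\widehat\omega$. Given $\mathcal D$ and $k$, the leaves belong to $I$ independently, each with probability at most $p=2D/m$. Note that $pN=2Ds$.

**Step 1: Curvature.** We show that $\Lambda_{\min}(\widetilde S_{II})\ge1-o_P(1)$. Write $\widetilde S_{\mathcal{LL}}=G'+G''$, where $G'$ is the spectral part with eigenvalues above $s^{-3/10}/p$. The rows of $\widetilde S_{\mathcal{LL}}$ have squared norm at most $CN\epsilon^2$, and hence so do those of $G'$ and $G''$. It follows that
$$G'_{jj}\le CN\epsilon^2ps^{3/10}\le CDs^{-3/10}.$$
The off-diagonal part $V$ of $G''$ therefore satisfies
$$\|V\|_2\le s^{-3/10}/p,\qquad\max_j\sum_lV_{jl}^2\le CN\epsilon^2,\qquad\|V\|_{\max}\le CDs^{-3/10}.$$
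Couple $I$ inside a set $I'$ that contains each leaf independently with probability $p$. Sort the closed walks of length four by their number of distinct vertices. Walks with repeated vertices have nonnegative weight, so
$$\mathbb E\big[\operatorname{tr}V_{I'I'}^4\mid\mathcal D\big]\le p^4\operatorname{tr}V^4+2p^3\sum_j\Big(\sum_lV_{jl}^2\Big)^2+p^2\sum_{j,l}V_{jl}^4\le CD^4s^{-1/5}.$$
Thus $\|V_{II}\|_2=o_P(1)$. Since $\widetilde S_{II}\succeq G''_{II}$ and $G''_{jj}=1-o(1)$, the claim follows.

**Step 2: Action on the signs.** Let $E$ be the off-diagonal part of $\widetilde S_{\mathcal{LL}}$. Separate conditional means from conditional variances, and average over $k$. This gives
$$\mathbb E\big[\|E_{II}\sigma^h\|_2^2\mid\mathcal D\big]\le\frac pm\|E\|_F^2\|T\|_2^2+4\epsilon^2(pN)^2\le CD^2s^2\epsilon^2\big(1+\|T\|_2^2\big).$$
The diagonal of $\widetilde S_{II}-\mathbf I$ contributes at most $2\epsilon\sqrt{|I|}$ to the norm. By Lemma 3.1,
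$$\|(\widetilde S_{II}-\mathbf I)\sigma^h\|_2=O_P(Ds^{1/5}). \tag{D.1}$$

**Step 3: Attenuation.** Let $Y_h=\widetilde S_{kI}\sigma^h$. Its variance given $\mathcal D$ and $k$ is at most $4\epsilon^2pN=o(1)$. With $\widetilde S=\Phi^T\Phi$, its conditional mean is the inner product of $\Phi_k$ with column $k$ of $\Phi_{\mathcal L_h}T_{\mathcal H\mathcal L_h}^T$. The square of this mean, averaged over $k$, is at most
$$(1+2\epsilon)^2\,\frac{|\mathcal L_h|}m\,\|T_{\mathcal H\mathcal L_h}\|_2^2 .$$
Lemma 3.1 now yields
$$\mathbb E\big[Y_h^2\,1_{\mathcal E\cap\mathcal A}\big]\le\kappa\alpha^2/4+o(1). \tag{D.2}$$

**Step 4: Optimality conditions.** A minimizer $\widehat\beta$ with the correct signs satisfies
$$\widetilde S_{II}\widehat\beta_I=\widehat\omega_I-\lambda\sigma,\qquad\widehat\omega_k-\widetilde S_{kI}\widehat\beta_I\le\lambda. \tag{D.3}$$
Put $\lambda'=\lambda\sqrt s$ and $\Delta=\widehat\beta_I-\beta^*_I+\lambda\sigma$. The first condition in (D.3) becomes
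$$\widetilde S_{II}\Delta=(\widehat\omega-\omega^*)_I+(\Sigma^*_{II}-\mathbf I)\beta^*_I-(\widetilde S_{II}-\mathbf I)(\beta_I^*-\lambda\sigma).$$
We have $\|\Sigma^*_{II}-\mathbf I\|_2\le\rho^2|I|$. By Step 1 and (D.1),
$$\|\Delta\|_2\le(1+\lambda')\,O_P(Ds^{-3/10}).$$

Correct signs on $I\cap\mathcal L_0$ require $(\sigma^0)^T\widehat\beta_I>0$, which gives $\lambda'\le\tau+2\|\Delta\|_2$. Hence $\lambda'\le\tau+o_P(1)$, and
$$\sqrt s\,|\widetilde S_{kI}\Delta|\le Cs\epsilon\|\Delta\|_2=O_P(Ds^{-1/10})=o_P(1).$$
Also $\sqrt s\,\widehat\omega_k\ge\frac12\rho|I\cap\mathcal L_1|-\sqrt s\,\epsilon=\alpha/4-o_P(1)$. Substitute
$$\sqrt s\,\widehat\beta_I=(\tfrac12-\lambda')\sigma^1+(\tau-\lambda')\sigma^0+\sqrt s\,\Delta$$
into the second condition in (D.3). Outside an event of probability $o(1)$, success implies
$$|Y_1|+2\tau|Y_0|\ge\alpha/2-3\tau .$$
By (D.2) and Markov's inequality, the probability of success is at most
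$$\kappa\,\frac{(1+2\tau)^2}{(1-6\tau/\alpha)^2}+o(1).$$
For a small enough constant $\tau$, the first term is smaller than $(1+\kappa)/2$. ∎

## E Proof of Lemma 3.1

We use Rudelson's inequality in the form given by Vershynin (2012, Theorem 5.48). Suppose $F$ has $r\ge2$ i.i.d. columns of norm at most $\beta$, with second moment operator $V$. Then
$$(\mathbb E\|F\|_2^2)^{1/2}\le\sqrt{r\|V\|_2}+C\beta\sqrt{\log r}. \tag{E.1}$$
The bound does not involve the ambient dimension. By finite dimensional projection, it holds for columns in a separable Hilbert space.

**Step 1: The posterior.** Let $z_k\in\mathbb R^n$ be the latent column of hub $k$, and let $x_j$ be the observed column of leaf $j$. Let $M_\rho$ be the density of a standard normal pair with correlation $\rho$, relative to an independent pair. Given the hubs and $(k_j,\sigma_j)=(k,\pm)$, the column $x_j$ has density $L_\pm(z_k,\cdot)$ relative to $\nu^n$, where
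$$L_\pm(z,x)=\prod_{i=1}^n\mathbb E\big[M_{\pm\rho}(z^i,Z_1)\mid X_1=x^i\big].$$
Put $L=(L_++L_-)/2$, $K=(L_+-L_-)/2$ and $A(x)=m^{-1}\sum_kL(z_k,x)$. Given the hubs, the $x_j$ are i.i.d. with density $A$. Bayes' rule gives
$$\mathbb P(k_j=k\mid\mathcal D)=\frac{L(z_k,x_j)}{mA(x_j)},\qquad T_{kj}=\frac{K(z_k,x_j)}{mA(x_j)}. \tag{E.2}$$

**Step 2: The norm of the kernel.** Regard $K$ as an integral operator from $L^2(\nu^n)$ to Gaussian $L^2$. It first maps $f$ to its conditional expectation given the latent column, which is a contraction. It then multiplies the Hermite component of degree $q$ by $\rho^q$ for odd $q$, and by zero for even $q$.

The coefficients of degree one are $\mathbb E[f(x)z^i]=\mathbb E[f(x)\psi(x^i)]$. The functions $\psi(x^i)$ are orthogonal, with squared norm $\kappa$. By Bessel's inequality,
$$\|K\|_2^2\le\kappa\rho^2+\rho^6. \tag{E.3}$$

**Step 3: Truncation.** Write $\mathbb E_0$ and $\mathbb P_0$ for the law under which $x\sim\nu^n$ is independent of the hubs. Let $p=2+12/\zeta$ and $c_0=1/p^2$. For $\rho\le1/(2p)$, and an independent standard normal pair,
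$$\mathbb E M_\rho^p=(1-\rho^2)^{-(p-1)/2}\big(1-(p-1)^2\rho^2\big)^{-1/2}\le e^{p^2\rho^2}.$$
Jensen's inequality gives $\mathbb E_0L_\pm^p\le d$. Let $L_*=\max\{L_+,L_-\}$ and $\mathcal G=\{(z,x):L_*\le D\}$. Then
$$\mathbb E_0[L_*^21_{\mathcal G^c}]\le2dD^{2-p}=2d^{-11}. \tag{E.4}$$

The truncated kernel $\overline K=K1_{\mathcal G}$ differs from $K$ by at most $2d^{-5}$ in Hilbert–Schmidt norm. Since $\rho^2\ge1/d$, (E.3) gives $\|\overline K\|_2^2\le(\kappa+o(1))\rho^2$. Under the prior, $(z_k,x_j)$ has density $1-1/m+L/m$ relative to $\mathbb P_0$. By (E.4), all these pairs lie in $\mathcal G$ with probability $1-o(1)$.

Next, $\mathbb E_zL(z,x)=1$ for $\nu^n$-almost every $x$. By (E.4), $\mathbb E_z[L1_{\mathcal G}(z,x)]\ge1-1/d$ outside a set of $\nu^n$-measure $2d^{-10}$. For every $x$ outside that set, $A(x)$ dominates an average of $m\ge D^4$ i.i.d. variables in $[0,D]$ with mean at least $1-1/d$. With $a_0=1-2/D$, Chernoff's bound gives
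$$\mathbb P\big(A(x_j)<a_0\big)=\mathbb E_0\big[A\,1\{A<a_0\}\big]\le\mathbb P_0(A<a_0)\le2d^{-10}+e^{-D/4}.$$

Let $\mathcal E$ be the event that all pairs $(z_k,x_j)$ lie in $\mathcal G$ and all $A(x_j)\ge a_0$. Then $\mathbb P(\mathcal E)\to1$, and the first claim of the lemma follows from (E.2).

**Step 4: Sampling the kernel.** Let $F:\mathbb R^m\to L^2(\nu^n)$ have the columns $\overline K(z_k,\cdot)$. They are i.i.d. with norm at most $D$, and their second moment operator has norm $\|\overline K\|_2^2$. Since $m\rho^2\ge D^4$, (E.1) gives
$$(\mathbb E\|F\|_2^2)^{1/2}\le\sqrt m\,\|\overline K\|_2+CD\sqrt{\log d}\le(\sqrt\kappa+o(1))\rho\sqrt m .$$

On $\mathcal E$, the matrix $T$ equals the matrix $\overline T$ with entries
$$\overline T_{kj}=\frac{\overline K(z_k,x_j)\,1\{A(x_j)\ge a_0\}}{mA(x_j)}.$$
Given the hubs, the columns of $\overline T$ are i.i.d., with norm at most $2D/\sqrt m$. Since $x_j$ has density $A$, their second moment matrix has norm at most $\|F\|_2^2/(m^2a_0)$. Apply (E.1) conditionally on the hubs, and then use Minkowski's inequality:
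$$\big(\mathbb E\|\overline T_{\mathcal HJ}\|_2^2\big)^{1/2}\le\frac{\sqrt{|J|\,\mathbb E\|F\|_2^2}}{m\sqrt{a_0}}+CD\sqrt{\frac{\log d}m}\le(\sqrt\kappa+o(1))\,\rho\sqrt{\frac{|J|}m}.$$
This proves the lemma. ∎

## References

Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Annals of Probability* **32** 553–605.

Barber, R. F. and Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Annals of Statistics* **46** 3422–3450.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics* **280** 643–689.

Chen, Z., Li, J., Tian, K. and Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *Annals of Statistics* **45** 2400–2426.

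Fan, J., Liu, H., Ning, Y. and Zou, H. (2017). High dimensional semiparametric latent graphical model for mixed data. *Journal of the Royal Statistical Society, Series B* **79** 405–421.

Fan, R., Jang, B., Sun, Y. and Zhou, S. (2019). Precision matrix estimation with noisy and missing data. *International Conference on Artificial Intelligence and Statistics*. arXiv:1904.03548.

Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Annals of Statistics* **43** 769–784.

LaMotte, L. R. (1973). On non-negative quadratic unbiased estimation of variance components. *Journal of the American Statistical Association* **68** 728–730.

Lesieur, T., Krzakala, F. and Zdeborová, L. (2015). MMSE of probabilistic low-rank matrix estimation: Universality with respect to the output channel. *Allerton Conference on Communication, Control, and Computing*.

Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. *Journal of Machine Learning Research* **10** 2295–2328.

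Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Annals of Statistics* **40** 1637–1664.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Annals of Statistics* **41** 1204–1231.

Rousseeuw, P. and Molenberghs, G. (1993). Transformation of non positive semidefinite correlation matrices. *Communications in Statistics – Theory and Methods* **22** 965–984.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12** 389–434.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming. *IEEE Transactions on Information Theory* **55** 2183–2202.

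Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.

Zhao, T., Roeder, K. and Liu, H. (2014). Positive semidefinite rank-based correlation matrix estimation with application to semiparametric graph estimation. *Journal of Computational and Graphical Statistics* **23** 895–922.
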